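# Reaching the Noise Level with an Inexact Gradient: Acceleration for Convex $(L_0,L_1)$-Smooth Problems and a Lower Bound for Quasar-Convex Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**—When gradients are known up to an additive error $\Delta$, it is natural to stop a method once the observed gradient norm falls below a level $\varepsilon$ proportional to $\Delta$. We study the dimension-free number of oracle calls that this takes, given a bound $R$ on the initial distance to a solution. For convex $(L_0,L_1)$-smooth functions and $\varepsilon\geqslant C\Delta$ with any fixed $C>\sqrt2$, we construct a randomized method that stops after $O\big(1+\sqrt{L_0R/\varepsilon}+(L_1R)^2\big)$ calls in expectation. The errors may be adversarial, and the method needs neither function values nor the constants $L_0$ and $L_1$. The dependence on $\varepsilon$ is optimal even for exact gradients. Convexity cannot be relaxed to quasar-convexity. For $L$-smooth $\rho$-quasar-convex functions, $\varepsilon=5\Delta$, and large $\kappa=LR/\Delta$, the optimal number of calls has order $\min\{\kappa/\rho,\kappa^2\}$, even if randomization and exact function values are allowed. The plain gradient method attains this order.

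*Keywords*: $\Delta$-inexact gradient, stopping rule, $(L_0,L_1)$-smooth function, $\rho$-quasar-convex function, accelerated method, Moreau envelope, lower bound

## 1. INTRODUCTION

A method that sees only approximate gradients usually cannot measure its error in function value, but it can check whether the observed gradient is small. If the error is bounded by $\Delta$, this suggests stopping when the observed norm becomes comparable to $\Delta$ [2].

Ablaev et al. [1] used the threshold $5\Delta$ for $(L_0,L_1)$-smooth functions [3, 4]. They showed that a gradient method reaches it within $O\big((L_0/\Delta^2+L_1^2/L_0)(f(x_0)-f^*)\big)$ iterations. They also estimated the quality of the resulting point under quasar-convexity and the Polyak–Łojasiewicz (PL) condition. They left two directions open: acceleration with inexact gradients, and adaptation to $L_0$ and $L_1$. We address both for their stopping rule.

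Three lines of earlier work are relevant. Below, $L$ is a Lipschitz constant of the gradient and $R$ bounds the initial distance to a solution.

With exact gradients, the complexity of achieving $\|\nabla f\|\leqslant\varepsilon$ for convex $f$ has order $\sqrt{LR/\varepsilon}$ [5–8]. For $\rho$-quasar-convex functions, accelerated methods were developed in [9, 10], and about $(LR/(\rho\varepsilon))^{2/3}$ calls suffice to make the gradient small [11].

With additive errors, accelerated methods reach accuracy $O(\Delta R)$ in function value [12–14]. This guarantees a gradient norm of only $O(\sqrt{L\Delta R})$, and continuing with the gradient method gives the unaccelerated bound $O(LR/\Delta)$. Recursive regularization [8, 15] has logarithmically many stages. A direct error analysis loses a multiple of $\Delta$ at each stage, so it does not reach a fixed multiple of $\Delta$. Lower bounds for the related model of relative errors are studied in [16].

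For convex $(L_0,L_1)$-smooth functions with exact gradients, accelerated rates in function value are known [17, 18]. The optimal complexity $\Theta(1+\sqrt{L_0R^2/\varepsilon}+L_1R)$ for that criterion was found in [19].

Our main result, Theorem 1, shows that on convex problems the optimal exact-gradient rate persists down to the level $C\Delta$ for every fixed $C>\sqrt2$. We know of no earlier result giving this rate at any constant multiple of $\Delta$. Theorems 2 and 3 show that on quasar-convex problems, including star-convex ones, the rule of [1] admits no acceleration. For $L$-smooth functions, the threshold $5\Delta$, and large $\kappa=LR/\Delta$, the dimension-free numbers of calls are as follows.

| Class | Bound implied by [1, Remark 2] | Optimal order |
|---|---|---|
| convex | $O(\kappa^2)$ | $\sqrt\kappa$ (randomized method) |
| $\rho$-quasar-convex | $O(\kappa^2)$ | $\min\{\kappa/\rho,\kappa^2\}$ |

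The new ingredient is a recursive estimator that transfers a relative error bound from $\nabla f$ to the gradients of its Moreau envelopes with no loss in the relative error constant. It pairs many cheap evaluations with a few accurate ones, which recalls gradient sliding [20] and the multilevel estimators of [21].

The auxiliary tools are borrowed. Lemma 1 combines acceleration on a bounded set [12, 13] with the control of local smoothness by the function gap [17, 18]. The lower bound modifies the chain function of [22] and uses the random rotation argument of [22, 23]. Chain functions were first applied to quasar-convex problems in [9].

## 2. PROBLEM STATEMENT AND NECESSARY BACKGROUND

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, with a minimizer $x_*$ and minimum value $f^*$. We are given $x_0$ and $R>0$ with $\|x_0-x_*\|\leqslant R$. The norm is Euclidean.

**Definition 1** [4]. Let $L_0>0$, $L_1\geqslant0$, and $\ell(x)=L_0+L_1\|\nabla f(x)\|$. The function $f$ is *$(L_0,L_1)$-smooth* if $\|\nabla f(y)-\nabla f(x)\|\leqslant\ell(x)\|y-x\|$ whenever $L_1\|y-x\|\leqslant1$. An $(L,0)$-smooth function is called *$L$-smooth*.

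For $L_1\|y-x\|\leqslant1$, this definition gives
$$f(y)\leqslant f(x)+\langle\nabla f(x),y-x\rangle+\frac{\ell(x)}2\|y-x\|^2,\qquad \ell(y)\leqslant2\ell(x).\tag{1}$$
The first inequality is [1, Lemma 1], and the second follows from the triangle inequality.

**Definition 2.** For $\rho\in(0,1]$, the function $f$ is *$\rho$-quasar-convex* if $\langle\nabla f(x),x-x_*\rangle\geqslant\rho(f(x)-f^*)$ for all $x$. For $\rho=1$ it is called *star-convex*.

**Definition 3.** A *$\Delta$-inexact oracle* answers a query $x$ with a vector $\widetilde\nabla f(x)$ such that $\|\widetilde\nabla f(x)-\nabla f(x)\|\leqslant\Delta$. The answer may depend on the entire past, but not on future random draws of the method.

We count the oracle calls made until some answer satisfies the stopping rule
$$\|\widetilde\nabla f(x)\|<\varepsilon.\tag{2}$$
The rule certifies $\|\nabla f(x)\|<\varepsilon+\Delta$. For $\varepsilon\leqslant\Delta$ it may never be met: take $f\equiv0$ and a constant answer of norm $\Delta$.

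For convex $f$ and $\lambda>0$, the *Moreau envelope* is $f_\lambda(x)=\min_y\{f(y)+\|y-x\|^2/(2\lambda)\}$. It is convex and $(1/\lambda)$-smooth, and it has the same minimizers and minimum value as $f$. Its gradient $v=\nabla f_\lambda(x)$ is the unique solution of $v=\nabla f(x-\lambda v)$ [24, Chapter 12]. Consequently,
$$\|\nabla f_\lambda(x_0)\|\leqslant R/\lambda,\qquad \nabla f_{\lambda'}\big(x-(\lambda-\lambda')v\big)=v\quad(0<\lambda'<\lambda).\tag{3}$$

Section 3 constructs the method for convex functions. Section 4 treats quasar-convex functions and contains the lower bounds.

## 3. ACCELERATED METHOD FOR CONVEX $(L_0,L_1)$-SMOOTH FUNCTIONS

Let $f$ be convex and $(L_0,L_1)$-smooth. Dividing $f$ by $\varepsilon$, we assume until Theorem 1 that $\varepsilon=1$ and $\Delta\leqslant1$.

The idea is as follows. As long as (2) fails, the absolute error of the oracle is also a relative error, with a margin to spare. We transfer this relative bound, together with the margin, to estimates of $\nabla f_\lambda$ for larger and larger $\lambda$. For large $\lambda$ the vector $\nabla f_\lambda(x_0)$ is almost zero, so the bound would make a mean squared error negative. Hence (2) must have been met.

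We begin with a rough estimator. Put $W(\lambda)=1+\sqrt{L_0\lambda}+(L_1\lambda)^2$.

**Lemma 1.** *There is a deterministic procedure $\operatorname{Rough}(c,\lambda,G)$ with the following property. If $G\geqslant\max\{1,\|\nabla f_\lambda(c)\|\}$, it makes $O(G^3W(\lambda))$ oracle calls and returns $u$ with $\|u-\nabla f_\lambda(c)\|\leqslant32$.*

**Proof.** Let $v=\nabla f_\lambda(c)$. The point $p=c-\lambda v$ minimizes $F(x)=f(x)+\|x-c\|^2/(2\lambda)$, and
$$E(x):=F(x)-F(p)=\big[f(x)-f(p)-\langle v,x-p\rangle\big]+\frac{\|x-p\|^2}{2\lambda},$$
where the bracket is nonnegative.

Put $g=\nabla f(x)-v$ and $\ell'=L_0+L_1G+L_1\|g\|\geqslant\ell(x)$. Applying (1) to the step from $x$ to $x-g/\ell'$ gives $\|g\|^2\leqslant2\ell'E(x)$. Thus $L_1\|g\|\leqslant\ell'/2+L_1^2E(x)$, and
$$\ell(x)\leqslant2\big(L_0+L_1G+L_1^2E(x)\big).\tag{4}$$

Suppose that $p$ lies in a ball $Q$ with center $b$ and radius $D\in[32\lambda,G\lambda]$. We show how to halve the radius. Put $\Lambda=L_0+L_1G+1/\lambda$ and $e_0=2^{L_1D}\Lambda D^2$. By (1), $\ell\leqslant2^{L_1D+1}\ell(p)$ on the segment $[p,b]$, so $E(b)\leqslant e_0$.

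Start from $\xi_0=z_0=b$ and $A_0=D^2/e_0$. While $e_k>D$, set
$$M_k=16(\Lambda+L_1^2e_k)+\frac{2e_k}{D^2},\qquad \tau_k=\frac1D\sqrt{\frac{e_k}{2M_k}},$$
$$e_{k+1}=(1-\tau_k)e_k,\qquad A_{k+1}=D^2/e_{k+1},\qquad a_k=A_{k+1}-A_k=\tau_kA_{k+1},$$
$$y_k=\xi_k+\tau_k(z_k-\xi_k),\quad z_{k+1}=\Pi_Q\big(z_k-a_k\widetilde\nabla F(y_k)\big),\quad \xi_{k+1}=\xi_k+\tau_k(z_{k+1}-\xi_k).$$
Here $\Pi_Q$ is the projection onto $Q$ and $\widetilde\nabla F(y)=\widetilde\nabla f(y)+(y-c)/\lambda$. These choices give $\tau_k\leqslant1/2$, $M_k\tau_k^2A_{k+1}\leqslant1$, and $2\tau_kDL_1\leqslant1$.

We claim that
$$A_kE(\xi_k)+\tfrac12\|z_k-p\|^2\leqslant\tfrac32D^2+2DA_k.\tag{5}$$
This holds for $k=0$. If it holds for $k$ and $e_k>D$, then $E(\xi_k)\leqslant4e_k$. Both $\|y_k-\xi_k\|$ and $\|\xi_{k+1}-y_k\|$ are at most $2\tau_kD$, so (1) and (4) give $\ell(y_k)+1/\lambda\leqslant M_k$. By (1) and convexity,
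$$A_{k+1}E(\xi_{k+1})\leqslant A_kE(\xi_k)+a_k\langle\nabla F(y_k),z_{k+1}-p\rangle+\tfrac12\|z_{k+1}-z_k\|^2.$$
By the projection inequality and $\Delta\leqslant1$, the last two terms add up to at most $\frac12\|z_k-p\|^2-\frac12\|z_{k+1}-p\|^2+2Da_k$. This proves (5).

At termination, $E(\xi_k)\leqslant7D/2$. Hence $\|\xi_k-p\|^2\leqslant7\lambda D\leqslant D^2/4$, and the radius is halved.

The number of steps with $e_k\in(2^iD,2^{i+1}D]$ is $O(1+L_1D+\sqrt{\Lambda D/2^i})$. There are at most $1+L_1D+\log_2(\Lambda D)$ such ranges. Halving the radius therefore takes
$$O\big(1+(L_1D)^2+\sqrt{\Lambda D}\big)=O(G^2W(\lambda))$$
calls. Start with $b=c$ and $D=G\lambda$, halve until $D<32\lambda$, and return $u=(c-b)/\lambda$ for the last center $b$. ∎

Fix parameters $1/4\leqslant\theta<\gamma<1$, $a\geqslant1$, $\delta\in(0,1]$, and an integer $j_0\geqslant2$. Define
$$\beta=\frac\theta{1-\theta},\qquad m_j=(j+j_0)^2,\qquad q_j=m_j^a,\qquad\lambda_0=\frac R\delta,\qquad\lambda_{j+1}=\frac{\lambda_j}{q_j}.$$
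Let $J$ be the first index with $132^2(L_0+L_1)\lambda_J\leqslant\delta$.

The next procedure estimates its *target* $\nabla f_{\lambda_j}(c)$. It makes recursive calls of two kinds, *inner* and *control*. The argument $k$ counts the inner calls on the path from the root of the recursion.

**Algorithm 1** (the estimator $\operatorname{Est}(j,k,c,G)$).

1. Compute $u=\operatorname{Rough}(c,\lambda_j,G)$. Let $\Pi$ be the projection onto the ball of radius $32$ centered at $u$.
2. If $\|u\|>100$ or $k>\gamma(j+j_0)$, return $u$.
3. If $j=J$, query the oracle at $c$ and return $\Pi\big((1-\theta)\widetilde\nabla f(c)\big)$.
4. Set $m=m_j$, $q=q_j$, $\bar\lambda=\lambda_j-\lambda_{j+1}$, $\tau=\frac1{m(1+\beta q)}$, $N_1=\lceil\tau^{-1}\ln q\rceil$, $N_2=\lceil m/\tau\rceil$, and $s_1=u$.
5. For $t=1,\dots,m^2$, execute lines 6–8.
6. *Inner calls.* Set $y_0=0$. For $i=0,\dots,N_1+N_2-1$, compute
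$$U_i=\operatorname{Est}\big(j+1,k+1,c+\bar\lambda y_i,q(\|y_i\|+264)\big),\qquad y_{i+1}=y_i-\tau(\beta U_i+y_i+s_t).$$
7. *Control call.* Draw $\iota$ uniformly from the window $\{N_1,\dots,N_1+N_2-1\}$ and compute
$$U'=\operatorname{Est}\big(j+1,k,c+\bar\lambda y_\iota,q(\|y_\iota\|+264)\big).$$
8. Set $V_t=\theta U_\iota+(1-\theta)s_t$ and $s_{t+1}=\Pi\big(s_t+(U'-s_t)/m\big)$.
9. Return $\Pi\big(m^{-2}\sum_tV_t\big)$.

A *run* is the call $\operatorname{Est}(0,0,x_0,1)$. In the analysis, a run continues even after (2) is met.

We first check that Lemma 1 applies in every call. At the root this follows from (3). Consider a call with target $v$ to which Lemma 1 applies and which reaches line 4, so that $\|v\|\leqslant132$. The function
$$h(y)=\bar\lambda^{-1}f_{\lambda_{j+1}}(c+\bar\lambda y)\tag{6}$$
is convex and $q$-smooth, and $\nabla h(-v)=v$ by (3). The target of a recursive call at $y$ is $\nabla h(y)$. Its norm is at most $\|v\|+q\|y+v\|\leqslant q(\|y\|+264)$, as required.

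It follows that the ball in line 1 always contains the target, and that every output is within distance $64$ of its target.

For a call with target $v$ and output $U$, define the *excess*
$$X=\|U-v\|^2-\theta\|v\|^2.$$
The next inequality is the reason why $\theta$ does not grow from one level to the next.

**Lemma 2.** *Let $U,U',g,v,y,s\in\mathbb R^n$ satisfy $\langle g-v,y+v\rangle\geqslant0$. Put $w=\beta U+y+s$ and $V=\theta U+(1-\theta)s$. Then*
$$\begin{aligned}\|V-v\|^2-\theta\|v\|^2\leqslant{}&\theta\big(\|U-g\|^2-\theta\|g\|^2\big)+(1-\theta)\big(\|U'-g\|^2-\theta\|g\|^2\big)\\&+2(1-\theta)\big(\langle w,g-v\rangle+\langle s-U',s-v\rangle\big).\end{aligned}\tag{7}$$

**Proof.** Since $\theta U=(1-\theta)(w-y-s)$,
$$\theta\big(\|U-v\|^2-\|v\|^2\big)=\theta\big(\|U-g\|^2-\|g\|^2\big)+2(1-\theta)\langle w-y-s,g-v\rangle.$$
Expanding $\|(U'-g)-(s-v)\|^2\geqslant0$ gives
$$\|s-v\|^2\leqslant\|U'-g\|^2+2\langle s-U',s-v\rangle+2\langle g-v,s-v\rangle.$$
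Multiply the second relation by $1-\theta$ and add it to the first. The right-hand side becomes that of (7) minus $2(1-\theta)\langle g-v,y+v\rangle$. It remains to use $\|V-v\|^2\leqslant\theta\|U-v\|^2+(1-\theta)\|s-v\|^2$. ∎

Expectations and probabilities concerning a call are conditional on the history at its start.

**Lemma 3.** *Consider a call that reaches line 4. Let $X_{\rm in}$ be the average excess of its inner calls with indices in the windows, and let $X_{\rm con}$ be the average excess of its control calls. Then*
$$\mathbb EX\leqslant\theta\,\mathbb EX_{\rm in}+(1-\theta)\,\mathbb EX_{\rm con}+K/m,$$
*where $K$ depends only on $\theta$. Moreover, the last argument of each of its recursive calls is at most $Kq^2$.*

**Proof.** In this proof, $O(\cdot)$ hides constants depending only on $\theta$. Fix $t$ and write $s=s_t$. Then $\|s\|\leqslant132$ and $\|v\|\leqslant132$. With $h$ from (6), put
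$$g_i=\nabla h(y_i),\qquad w_i=\beta U_i+y_i+s,\qquad \Phi(y)=\beta h(y)+\tfrac12\|y+s\|^2.$$
The function $\Phi$ is $1$-strongly convex and $(1+\beta q)$-smooth. Since $\nabla\Phi(-v)=\beta v-v+s$ has norm $O(1)$, so does the minimizer of $\Phi$.

Let $E_i=\Phi(y_i)-\min\Phi$. Then $E_0=O(q)$. As $\|w_i-\nabla\Phi(y_i)\|\leqslant64\beta$, we have
$$E_{i+1}\leqslant E_i-\frac\tau2\|\nabla\Phi(y_i)\|^2+\frac\tau2(64\beta)^2\leqslant(1-\tau)E_i+\frac\tau2(64\beta)^2.\tag{8}$$
Thus $\|y_i\|=O(\sqrt q)$ for all $i$, which proves the last assertion. For $i\geqslant N_1$ we get $E_i=O(1)$ and $\|y_i\|=O(1)$.

Summing the first inequality in (8) shows that the window average of $\|\nabla\Phi(y_i)\|^2$ is $O(1)$. The same then holds for $\|w_i\|^2$, and for $\|g_i\|^2$ because $\beta g_i=\nabla\Phi(y_i)-y_i-s$.

Next, let $B(y)=h(y)-h(-v)-\langle v,y+v\rangle\geqslant0$. Since
$$\beta B(y)\leqslant\Phi(y)-\Phi(-v)-\langle\nabla\Phi(-v),y+v\rangle,$$
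we have $B(y_{N_1})=O(1)$. The $q$-smoothness of $B$ gives
$$\tau\langle w_i,g_i-v\rangle\leqslant B(y_i)-B(y_{i+1})+\frac{q\tau^2}2\|w_i\|^2.$$
The index $\iota$ is drawn after the inner calls and independently of them. Summing over the window therefore yields
$$\mathbb E\langle w_\iota,g_\iota-v\rangle\leqslant O\Big(\frac1{\tau N_2}+q\tau\Big)=O(1/m).\tag{9}$$

In the same way, $\mathbb E\|g_\iota\|^2=O(1)$, and hence $\mathbb E\|U'-s_t\|^2=O(1)$. Line 8 gives
$$\langle s_t-U',s_t-v\rangle\leqslant\frac m2\big(\|s_t-v\|^2-\|s_{t+1}-v\|^2\big)+\frac{\|U'-s_t\|^2}{2m}.$$
So the average of $\mathbb E\langle s_t-U',s_t-v\rangle$ over the $m^2$ values of $t$ is at most $O(1/m)$.

By convexity of $h$ and $\nabla h(-v)=v$, we have $\langle g_\iota-v,y_\iota+v\rangle\geqslant0$. Apply Lemma 2 to $U_\iota,U',g_\iota,v,y_\iota,s_t$, take expectations, and average over $t$. The last line of (7) contributes at most $O(1/m)$. Finally, the squared error of the output in line 9 is at most the average of $\|V_t-v\|^2$. ∎

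Let $S_i$ be the number of successes in the first $i$ of a sequence of independent trials with success probability $\theta$. Define
$$\pi(j,k)=\mathbb P\big\{k+S_i>\gamma(j+i+j_0)\text{ for some }i\geqslant0\big\}.$$

**Lemma 4.** *Consider a call with first arguments $j,k$. Let $\mathcal N$ be the event that all oracle answers received during this call have norm at least $1$. Then*
$$\mathbb EX\leqslant(1-\theta)\big(\Delta^2-\theta\,\mathbb P(\mathcal N)\big)+3\delta+K\sum_{i\geqslant j}\frac1{m_i}+1025\,\pi(j,k).\tag{10}$$

**Proof.** We use downward induction on $j$. The first term on the right of (10) is at least $-1$.

If $\|u\|>100$, then $X\leqslant32^2-68^2/4<-1$. If $k>\gamma(j+j_0)$, then $X\leqslant1024$ and $\pi(j,k)=1$. This settles a return in line 2.

Suppose the call returns in line 3, and write $\widetilde g=\widetilde\nabla f(c)$. Since $v=\nabla f(c-\lambda_Jv)$ and $\|v\|\leqslant132$, Definition 1 and the choice of $J$ give $\|\nabla f(c)-v\|\leqslant\delta$. Therefore
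$$\begin{aligned}X&\leqslant\|(1-\theta)\widetilde g-v\|^2-\theta\|v\|^2=(1-\theta)\big(\|\widetilde g-v\|^2-\theta\|\widetilde g\|^2\big)\\&\leqslant(1-\theta)\big(\Delta^2-\theta\mathbf 1_{\mathcal N}\big)+3\delta.\end{aligned}$$

Otherwise, apply Lemma 3 and the induction hypothesis. The event $\mathcal N$ is contained in the corresponding event of each recursive call, and
$$\pi(j,k)=\theta\,\pi(j+1,k+1)+(1-\theta)\,\pi(j+1,k).$$
This gives (10). ∎

Inner calls are numerous, but they carry only the weight $\theta$ in Lemma 3. This allows us to cut off every path on which their proportion substantially exceeds $\theta$. The cutoff is what makes the recursion cheap.

**Lemma 5.** *Let $\nu\in[1/2,1)$ and $\gamma+4/a<\nu$. A run makes at most $K'\big(1+(L_0R)^\nu+(L_1R)^2\big)$ oracle calls, where $K'$ depends only on $\nu,\theta,\gamma,a,\delta,j_0$.*

**Proof.** Here the hidden constants may depend on all these parameters. A call at depth $i$ makes $O(m_i^4q_i)$ inner calls and $m_i^2$ control calls. By line 2, a path to depth $j$ contains at most $\gamma(j+j_0)+1$ inner calls. Summing over the $2^j$ patterns of inner and control calls, we bound the number of calls at depth $j$ by
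$$n_j\leqslant\big(O(m_j^4)\big)^j\,q_j^{\gamma(j+j_0)+1}.$$
By Lemma 3, their last arguments are at most some $G_j=O(q_j^2)$.

Put $t_0=1$ and $t_j=\lambda_0/\lambda_{j-1}$ for $j\geqslant1$. For $j\geqslant1$,
$$\ln(n_jG_j^3)\leqslant(8+2a\gamma)j\ln j+O(j),\qquad \ln t_j\geqslant2aj\ln j-O(j).$$
Fix $\nu'\in(\gamma+4/a,\nu)$. Then $n_jG_j^3=O(t_j^{\nu'})$ uniformly in $j$. By Lemma 1, the number of oracle calls is at most a constant times
$$\sum_{j=0}^Jt_j^{\nu'-\nu}\Big(t_j^\nu+t_j^{\nu-1/2}\sqrt{L_0\lambda_0}+t_j^{\nu-2}(L_1\lambda_0)^2\Big).$$

By the minimality of $J$, each $t_j$ in this sum is at most $\bar t=1+132^2(L_0+L_1)\lambda_0/\delta$. Thus the bracket is at most $2\bar t^{\,\nu}+(L_1\lambda_0)^2$. The series $\sum_jt_j^{\nu'-\nu}$ converges because $q_j\geqslant2$. Substituting $\lambda_0=R/\delta$ completes the proof. ∎

We now return to an arbitrary $\varepsilon>0$.

**Theorem 1.** *Let $C>1$, and let $\nu\in[1/2,1)$ satisfy $\nu>1/C^2$. There is a randomized method, using only $x_0,R,\varepsilon,C,\nu$ and the inexact gradients, with the following property. For every convex $(L_0,L_1)$-smooth function with $\|x_0-x_*\|\leqslant R$, and every $\Delta$-inexact oracle with $C\Delta\leqslant\varepsilon$, it meets rule (2) after*
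$$O\Big(1+\Big(\frac{L_0R}\varepsilon\Big)^\nu+(L_1R)^2\Big)$$
*oracle calls in expectation. The hidden constant depends only on $C$ and $\nu$. In particular, for $C>\sqrt2$ the expected number of calls is*
$$O\Big(1+\sqrt{\frac{L_0R}\varepsilon}+(L_1R)^2\Big).\tag{11}$$

**Proof.** Normalize $\varepsilon$ to $1$. This replaces $L_0$ by $L_0/\varepsilon$, leaves $L_1$ unchanged, and gives $\Delta\leqslant1/C$. Choose $\max\{1/4,1/C^2\}<\theta<\gamma<\nu$, and then $a$ with $\gamma+4/a<\nu$.

By (3), the target of the root call has norm at most $\delta$, so its excess is at least $-\delta$. Lemma 4 gives
$$\theta(1-\theta)\,\mathbb P(\mathcal N)\leqslant\frac{1-\theta}{C^2}+4\delta+K\sum_{i\geqslant j_0}\frac1{i^2}+1025\,\pi(0,0).$$
Since $S_i\leqslant S_{i+j_0}$, Hoeffding's inequality yields
$$\pi(0,0)\leqslant\sum_{i\geqslant j_0}\mathbb P\{S_i>\gamma i\}\leqslant\sum_{i\geqslant j_0}e^{-2(\gamma-\theta)^2i}.$$
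We have $\theta C^2>1$, and $K$ depends only on $\theta$. Hence we can fix $\delta$ small and $j_0$ large so that $\mathbb P(\mathcal N)\leqslant p_0<1$. All these choices depend only on $C$ and $\nu$. Thus a run meets (2) with probability at least $1-p_0$, at the cost given by Lemma 5.

It remains to dispense with the knowledge of $L_0$ and $L_1$. Fix an integer $l$ with $p_0^l\leqslant1/4$. For $N=1,2,4,\dots$, perform $l$ runs with the guesses
$$\widehat L_0=N^{1/\nu}/R,\qquad \widehat L_1=\sqrt N/R.$$
Abort any run that would exceed $3K'N$ oracle calls, and stop as soon as (2) is met.

Once $N\geqslant N_*:=\max\{1,(L_0R)^\nu,(L_1R)^2\}$, the function is $(\widehat L_0,\widehat L_1)$-smooth. From then on no run is aborted, and each stage fails with conditional probability at most $1/4$. The cost bounds of the stages double, so the expected total is $O(N_*)$. ∎

*Remark 1.* Estimate (11) covers the threshold $\varepsilon=5\Delta$ of [1]. For $1<C\leqslant\sqrt2$, Theorem 1 still gives an exponent smaller than $1$.

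*Remark 2.* Let $f$ be convex and $L$-smooth, and let it satisfy the PL condition $\|\nabla f\|^2\geqslant2\mu(f-f^*)$ with a known $\mu\in(0,L]$. Then the distance from $x$ to the solution set is at most $\|\nabla f(x)\|/\mu$ [25]. If $\|\widetilde\nabla f(x)\|<2\varepsilon$ and $\varepsilon\geqslant5\Delta$, Theorem 1 applies from $x$ with $R=3\varepsilon/\mu$. Halving $\varepsilon$ repeatedly, we reach the threshold $5\Delta$ after
$$O\big(\sqrt{L/\mu}\,\ln(2+\|\nabla f(x_0)\|/\Delta)\big)$$
calls in expectation.

## 4. OPTIMALITY OF THE GRADIENT METHOD FOR $\rho$-QUASAR-CONVEX FUNCTIONS

This section concerns $L$-smooth functions. They are $(L,L_1)$-smooth for every $L_1$, so the lower bounds also hold on those classes. We first sharpen the iteration count for the method of [1] when $L_1=0$.

**Theorem 2.** *Let $f$ be $L$-smooth and $\rho$-quasar-convex, let $\Delta>0$, and put $\kappa=LR/\Delta$. The method $x_{k+1}=x_k-\widetilde\nabla f(x_k)/L$ meets rule (2) with $\varepsilon=5\Delta$ after at most $\min\{6\kappa/(5\rho),\kappa^2/15\}$ steps.*

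**Proof.** Write $F_k=f(x_k)-f^*$, $r_k=\|x_k-x_*\|$, and $\widetilde g_k=\widetilde\nabla f(x_k)$. Suppose that (2) fails for all $k<N$. Then $\langle\nabla f(x_k),\widetilde g_k\rangle\geqslant\frac45\|\widetilde g_k\|^2$, so
$$F_k-F_{k+1}\geqslant\frac{3\|\widetilde g_k\|^2}{10L}\geqslant\frac{15\Delta^2}{2L}.\tag{12}$$
Since $F_0\leqslant LR^2/2$, we obtain $N\leqslant\kappa^2/15$ and $\sum_{k<N}\|\widetilde g_k\|^2/L^2\leqslant5R^2/3$.

Quasar-convexity gives
$$r_{k+1}^2\leqslant r_k^2-\frac2L(\rho F_k-\Delta r_k)+\frac{\|\widetilde g_k\|^2}{L^2}.$$
The indices $k<N$ with $\rho F_k>4\Delta R$ form an initial segment, say of length $N'$. By induction, $r_k^2\leqslant8R^2/3-4k\Delta R/L<4R^2$ for $k\leqslant N'$. Hence $N'\leqslant2\kappa/3$. By (12), the remaining steps number at most $8\kappa/(15\rho)$. ∎

For the lower bound we need a version of the random rotation argument of [22, 23].

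**Lemma 6.** *For every $T\geqslant1$ and $\eta>0$ there is a dimension $n$ with the following property. Let $u_0,\dots,u_T$ be a uniformly random orthonormal system in $\mathbb R^n$. For $1\leqslant k\leqslant T$, let $x_k$ be a measurable function of an independent random seed, the vectors $u_1,\dots,u_{k-1}$, and the numbers $\langle u_i,x_l\rangle$ with $0\leqslant i\leqslant T$ and $1\leqslant l<k$. Then, with probability at least $1/2$,*
$$|\langle u_i,x_k\rangle|\leqslant\eta\|x_k\|\quad\text{for all }1\leqslant k\leqslant T\text{ and }i\in\{0,k,k+1,\dots,T\}.\tag{13}$$

**Proof.** Let $Z_k$ be the span of $x_l$ and $u_l$ for $1\leqslant l\leqslant k$. Let $Z_k'$ be the span of $Z_{k-1}$ and $x_k$, with orthogonal projector $P_k$. We show by induction on $k$ that, for the indices in (13), $P_ku_i\to0$ in probability as $n\to\infty$, uniformly over the rules generating the $x_k$.

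An orthogonal map fixing $Z_{k-1}$ pointwise preserves the data that determine $x_k$. Given these data, the law of the system is therefore invariant under such maps. Hence the projection of $u_i$ onto $Z_k'\cap Z_{k-1}^\perp$ has mean square at most $1/(n-2T)$.

Passing from $Z_k'$ to $Z_k$ adds the vector $u_k-P_ku_k$, whose norm tends to $1$. For $i\ne k$, its inner product with $u_i$ equals $-\langle u_i,P_ku_k\rangle$, which tends to $0$. This completes the induction. ∎

We now construct the hard function. It contains a nonconvex chain that can be explored only one coordinate per query. It is made quasar-convex by a slope in the direction $u_0$, and this slope is small enough for the oracle to hide.

Let $\sigma(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Put
$$\Psi(t)=\sigma(t-1),\qquad \Gamma(t)=\sigma\Big(\frac{t+3}6\Big),\qquad \Theta(t)=\int_t^\infty\sigma(-1-s)\,ds,$$
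$$\varphi(\zeta)=\rho(1-\zeta)^2+(1-\rho)(1-\zeta_+^2)_+^2.$$
Given $r>0$ and an orthonormal system $u_0,\dots,u_T$, write $\zeta=\langle u_0,x\rangle/r$ and $y_i=\langle u_i,x\rangle$ for $i\geqslant1$. With the convention $y_0=2$, define
$$H(y)=\sum_{i=1}^T\big(1-\Psi(y_{i-1})\Gamma(y_i)\big),\qquad P(y)=\sum_{i=1}^T\Theta(y_i),$$
$$\chi(x)=1-\sigma(\|x\|/r-3),\qquad x_*=ru_0+3\sum_{i=1}^Tu_i.$$
Finally, let $f=f_1+f_2+f_3$, where
$$f_1=\chi(x)\big(\varphi(\zeta)H(y)+P(y)\big),\quad f_2=\frac{(\|x\|-2r)_+^2}{100},\quad f_3=\frac\Delta4\Big(\sqrt{1+\|x-x_*\|^2}-1\Big).\tag{14}$$

**Lemma 7.** *There are absolute constants $c_0,\ell_0>0$ such that the following holds for $1\leqslant T\leqslant c_0r^2$ and $0<\Delta\leqslant1/40$. The function (14) is $\ell_0$-smooth and $\rho$-quasar-convex, and $x_*$ is its unique minimizer. Moreover, $r\geqslant10$, $\|x_*\|\leqslant2r$, and $\|\nabla f_1\|\leqslant r/1000$.*

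**Proof.** The function $f_1$ vanishes outside the ball $\|x\|\leqslant4r$. On this ball:

- $\varphi$ and its first two derivatives are $O(1)$;
- $0\leqslant H\leqslant T$ and $0\leqslant P\leqslant4r\sqrt T$;
- $\nabla H$ and $\nabla P$ have norm $O(\sqrt T)$, and their Jacobians are tridiagonal with bounded entries;
- the first two derivatives of $\chi$ are $O(1/r)$ and $O(1/r^2)$.

All these functions have locally Lipschitz gradients, and second derivatives are understood almost everywhere. For $T\leqslant r^2$ it follows that $f_1=O(r\sqrt T)$, $\|\nabla f_1\|=O(\sqrt T)$, and $f$ is $O(1)$-smooth. Choose $c_0$ so small that $f_1\leqslant r^2/1000$ and the last three claims of the lemma hold.

All terms in (14) are nonnegative and vanish at $x_*$, and $f_3$ vanishes nowhere else. Since $f_3$ is convex, it remains to check quasar-convexity of $f_1+f_2$.

First,
$$(\zeta-1)\varphi'(\zeta)\geqslant\rho\varphi(\zeta).\tag{15}$$
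For $\zeta\notin(0,1)$, the left side equals $2\rho(1-\zeta)^2$, and $\varphi\leqslant(1-\zeta)^2$. For $\zeta\in(0,1)$, division by $(1-\zeta)^2$ turns (15) into the valid inequality
$$2\rho+4(1-\rho)\zeta(1+\zeta)\geqslant\rho+\rho(1-\rho)\zeta(2+\zeta).$$

Next, $\partial_iH\leqslant0$ everywhere, and $\partial_iH=0$ when $y_i\geqslant3$. Thus $\sum_i(y_i-3)\partial_iH\geqslant0$, and (15) gives $\langle\nabla(\varphi H),x-x_*\rangle\geqslant\rho\varphi H$. Since $P$ and $f_2$ are convex, this settles the region $\|x\|\leqslant3r$, where $\chi=1$.

For $\|x\|\geqslant3r$, we have $\langle\nabla f_2,x-x_*\rangle\geqslant2f_2$ and
$$|\langle\nabla f_1,x-x_*\rangle|+f_1\leqslant\frac{7r^2}{1000}\leqslant f_2.$$
Hence $\langle\nabla(f_1+f_2),x-x_*\rangle\geqslant f_1+f_2$ there. ∎

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Let $L,R>0$, $\rho\in(0,1]$, and $0<\Delta\leqslant\varepsilon$. In a sufficiently large dimension, consider any method, possibly randomized, that receives exact function values together with inexact gradients. There exist an $L$-smooth $\rho$-quasar-convex function with a unique minimizer satisfying $\|x_0-x_*\|\leqslant R$, and a $\Delta$-inexact oracle, such that with probability at least $1/2$ rule (2) fails at each of the first*
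$$\Big\lfloor c_1\min\Big\{\frac{LR\Delta}{\rho\varepsilon^2},\ \frac{L^2R^2}{\varepsilon^2}\Big\}\Big\rfloor$$
*queries.*

**Proof.** Translation and rescaling preserve $LR/\varepsilon$ and $\Delta/\varepsilon$. We may therefore assume $x_0=0$, $L=\ell_0$, and $\varepsilon=1/40$. Put
$$r=R/2,\qquad T=\big\lfloor\min\{c_0r^2,\ \Delta r/(4\rho)\}\big\rfloor.$$
It suffices to treat the first $T$ queries, and we may assume $T\geqslant1$. Take the function (14) with a uniformly random system $u_0,\dots,u_T$.

Let $b(x)=\chi(x)\varphi'(\zeta)H(y)/r$. Define
$$\widetilde\nabla f(x)=\nabla f_1(x)+\nabla f_2(x)-b(x)u_0\qquad\text{if }|b(x)|\leqslant3\Delta/4,\tag{16}$$
and $\widetilde\nabla f(x)=\nabla f(x)$ otherwise. This oracle is $\Delta$-inexact because $\|\nabla f_3\|\leqslant\Delta/4$.

We have $\varphi(0)=1$ and $\varphi'(0)=-2\rho$. Choose $\eta\leqslant1/(4r)$ so small that $\varphi\geqslant1/2$ and $|\varphi'|\leqslant3\rho$ on $[-4\eta,4\eta]$. Suppose that the $k$th query $x$ satisfies (13).

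*The answer reveals only $u_1,\dots,u_k$.* If $\|x\|\geqslant4r$, the answer is $\nabla f_2(x)$. Otherwise $|b(x)|\leqslant3\rho T/r\leqslant3\Delta/4$, so (16) applies. Also $|y_i|\leqslant1$ for $i\geqslant k$, so $\partial_iH=\partial_iP=0$ for $i>k$. In both cases the answer is a linear combination of $x,u_1,\dots,u_k$. Its coefficients and the value $f(x)$ depend only on $\|x\|$ and the numbers $\langle u_i,x\rangle$.

*The answer has norm at least $1/20$.* If $\|x\|\geqslant3r$, its norm is at least $r/50-r/1000-\Delta\geqslant1/20$. If $\|x\|<3r$, let $i\geqslant1$ be the first index with $y_i<2$. It exists because $|y_T|\leqslant1$, and $\Psi(y_{i-1})=1$. We have $\Gamma'\geqslant5/36$ on $[-2,2]$, $\Theta'=-1$ on $(-\infty,-2]$, and $\langle\nabla f_2(x),u_i\rangle\leqslant1/75$. The other contributions in the direction $u_i$ are nonpositive. Therefore
$$\langle\widetilde\nabla f(x),u_i\rangle\leqslant-\frac5{72}+\frac1{75}<-\frac1{20}.$$

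Now run the method against a simulated oracle. At the $k$th query it returns $f(x)$ and the vector in (16), with the terms in $u_{k+1},\dots,u_T$ deleted. Lemma 6 applies to this process. On the event (13), it coincides with the real process, and (2) fails at all $T$ queries. Averaging over the orthonormal system gives one fixed system for which this happens with probability at least $1/2$. ∎

For $\varepsilon=5\Delta$, the bounds of Theorems 2 and 3 agree up to an absolute factor.

*Remark 3.* The term $\sqrt{L_0R/\varepsilon}$ in (11) is necessary for randomized methods even when $\Delta=0$. For completeness, we derive this known fact from the standard construction (see [26]). Let $d=T^{-3/2}/8$, and let $f$ be the Moreau envelope with parameter $d/4$ of the $1$-Lipschitz convex function
$$F(x)=\max\Big\{\|x\|-2,\ \max_{1\leqslant i\leqslant T}\big(\langle u_i,x\rangle-id\big)\Big\}.$$
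Then $f$ is $32T^{3/2}$-smooth, $f\geqslant F-d/8$, $f^*\leqslant-1/\sqrt T$, and $\|x_*\|\leqslant2$.

The value and gradient of $f$ at $x_k$ depend only on $F$ within distance $d/4$ of $x_k$. Under (13) with $\eta=d/32$, the pieces with $i>k$ are inactive there, so Lemma 6 applies as above. On this event, $f(x_k)-f^*\geqslant1/(2\sqrt T)$ if $\|x_k\|\leqslant4$, and $f(x_k)-f^*\geqslant\|x_k\|-2$ otherwise. Convexity gives $\|\nabla f(x_k)\|\geqslant1/(12\sqrt T)$ for all $k\leqslant T$, which corresponds to $LR/\varepsilon=768T^2$.

## 5. CONCLUSIONS

Whether the stopping rule of [1] can be reached at an accelerated rate depends on convexity. For convex $(L_0,L_1)$-smooth functions, a randomized method that knows $R$ reaches any threshold $C\Delta$ with fixed $C>\sqrt2$. It has the same dependence on the accuracy as optimal methods with exact gradients, and it adapts to $L_0$ and $L_1$. For $L$-smooth quasar-convex functions and the threshold $5\Delta$, the gradient method is optimal in high dimension. In particular, star-convex problems require quadratically more calls than convex ones.

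Theorem 1 is a statement about oracle complexity. Its constants are very large, and Algorithm 1 is not intended for practical use in its present form. We do not claim that the term $(L_1R)^2$ is optimal. We also do not know whether randomization is necessary, or whether the exponent $1/C^2$ is the best possible for $1<C<\sqrt2$.
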